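# The Quasi-Polynomial Boundary in Robust PAC Learning under Log-Concave Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC learning against every distribution in a Kullback–Leibler ball of radius $\rho$ costs $e^{\rho/\epsilon}$ samples, up to a polynomial factor. We determine the cost when the shift is structured. The nominal covariates are Gaussian in $\mathbb R^n$, and the shifted covariates may follow any log-concave law in the ball.

For classes of VC dimension $d$, the realizable sample complexity is

$$\big(d+\log(1/\delta)\big)\exp\left\{\frac{\log^2(1/\epsilon)}{2a_\rho^2}+O_\rho\big(\log(1/\epsilon)\big)\right\}$$

in every dimension, where $a_\rho$ solves an explicit scalar equation. This follows from a sharp tail law for log-likelihood ratios. A log-concave law in the ball gives mass at most $(w_\rho+o(1))e^{-a_\rho\sqrt{2K}}$ to the set where its likelihood ratio exceeds $e^K$. Both constants are optimal and independent of $n$.

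Agnostic learning behaves in the opposite way. For the full ball, it has the same dimension-free rate as realizable learning. For log-concave shifts, a class of two classifiers already requires $(c/\epsilon)^{(n-1)/4}$ samples, even for improper learners. We prove an upper bound with the same order in the exponent. At fixed $d$ and $\delta$, the logarithm of the agnostic sample complexity has order $\log^2(1/\epsilon)+n\log(1/\epsilon)$.

## 1 Introduction

Under an $f$-divergence ball, the robust zero-one risk of a classifier is a function of its nominal error (Hu et al., 2018). The behavior of this function near zero sets the price of robustness. The price is polynomial for Cressie–Read divergences of order above one (Aigner-Horev et al., 2026). For KL, Dewasurendra (2026) showed that realizable and agnostic learning both need $\Theta_\rho(\epsilon^{-1}e^{\rho/\epsilon}(d+\log(1/\delta)))$ samples.

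That paper cautions that the exponential law comes from arbitrary reweighting and need not describe structured shifts. Its adversary moves mass $\epsilon$ onto the error set, however small or irregular that set is. This leaves two questions. Does a broad structural restriction remove the exponential cost? If so, do agnostic and realizable learning still agree?

We answer both for log-concave shifts of a Gaussian. This nonparametric family contains changes of mean and covariance, selection by a convex set, logistic selection bias, and laws with exponential tails. It includes likelihood ratios with no finite moment of order above one, so the Cressie–Read bounds do not apply.

The closest transfer results we know are those of Kalavasis et al. (2024), which treat low-degree polynomials under log-concave targets. Our error sets are arbitrary. Bobkov and Madiman (2011) show that a log-concave log-density fluctuates on the scale $\sqrt n$, whereas we need a bound free of $n$. Paouris and Valettas (2018, 2019) and Chen (2023) give dimension-free one-sided deviation bounds for convex functions. These cover concave log-likelihood ratios, but ours are concave only after subtracting $|x|^2/2$. On the agnostic side, Duchi et al. (2023) obtain dimension-dependent rates for covariate subpopulation shifts when the conditional risk is smooth. We assume nothing about the labels.

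**Contributions.** First, we find the worst-case upper tail of the log-likelihood ratio, including its leading constant. A one-dimensional Gaussian with an exponential tail attached is asymptotically extremal in every dimension. This identifies, up to a constant factor, the nominal error that certifies robust error $\epsilon$.

Second, we show that realizable learning is quasi-polynomial and compute the exact constant in the exponent. Log-concavity removes the exponential cost, but no positive radius permits a polynomial rate.

Third, we show that agnostic learning has an exponential dependence on the ambient dimension. Passing from the KL ball to this subset of it therefore makes the realizable problem easier and, in high dimension, the agnostic problem harder.

Table 1: Logarithm of the sample complexity at fixed radius, VC dimension and confidence. Here $L=\log(1/\epsilon)$.

| Uncertainty | Realizable | Agnostic |
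|---|---|---|
| None | $(1+o(1))L$ | $(2+o(1))L$ |
| Full KL ball | $(1+o(1))\rho/\epsilon$ | $(1+o(1))\rho/\epsilon$ |
| Log-concave KL shifts, this work | $(1+o(1))L^2/(2a_\rho^2)$ | $\Theta(L^2+nL)$ |

## 2 Problem Setup

Let $\gamma_n$ be the standard Gaussian law on $\mathbb R^n$. Write $\varphi$ and $\Phi$ for the density and distribution function of $\gamma_1$, and put $\bar\Phi=1-\Phi$. For $\rho>0$, define

$$\mathcal L_\rho=\{Q\text{ log-concave on }\mathbb R^n: D_{\rm KL}(Q\|\gamma_n)\le\rho\},\qquad F_Q=\log\frac{dQ}{d\gamma_n}.$$

The learner sees independent pairs $(X,Y)$ with $X\sim\gamma_n$, $Y\in\{-1,1\}$, and an arbitrary regression function $r(x)=\mathbb E[Y\mid X=x]$. A shift changes the law of $X$ and preserves $r$. For a classifier $g$, put

$$\operatorname{err}_Q(g)=\tfrac12-\tfrac12\mathbb E_Q[gr],\qquad R_\rho(g)=\sup_{Q\in\mathcal L_\rho}\operatorname{err}_Q(g).$$

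Given a class $\mathcal H$, the learner must return a possibly improper $g$ with $R_\rho(g)\le\inf_{h\in\mathcal H}R_\rho(h)+\epsilon$, with probability at least $1-\delta$. The problem is realizable if $Y=h^*(X)$ almost surely for some $h^*\in\mathcal H$. We write $M^{\rm real}$ and $M^{\rm agn}$ for the two sample complexities, maximized over classes on $\mathbb R^n$ of VC dimension at most $d$, where $d\ge1$. The usual measurability conventions apply. An affine change of variables covers any known nondegenerate Gaussian marginal.

Throughout, $L=\log(1/\epsilon)$ and $D=d+\log(1/\delta)$. Constants may depend on $\rho$ unless called universal, but never on $n$. We often use the following consequence of data processing:

$$Q(E)\log\frac1{P(E)}\le D_{\rm KL}(Q\|P)+\log2.\tag{1}$$

## 3 Event Inflation under Log-Concave Shifts

Let $a=a_\rho$ be the unique positive solution of

$$\Phi(a-1/a)+\frac{\varphi(a-1/a)}{a}=e^{-\rho},\tag{2}$$

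and set $s=a-1/a$ and $w=w_\rho=e^{\rho-1}\varphi(s)/a$. Let $Q_*$ be the law on $\mathbb R$ with density

$$q_*(x)=\begin{cases}e^\rho\varphi(x),&x\le s,\\ e^\rho\varphi(s)e^{-a(x-s)},&x>s.\end{cases}\tag{3}$$

Appendix A checks that $Q_*$ is log-concave and that $D_{\rm KL}(Q_*\|\gamma_1)=\rho$.

**Theorem 1 (Sharp likelihood-ratio tail).** *Fix $\rho>0$. As $K\to\infty$, uniformly in $n\ge1$,*

$$\sup_{Q\in\mathcal L_\rho}Q(F_Q\ge K)=\big(1+O_\rho(K^{-1/2})\big)\,w\,e^{-a\sqrt{2K}}.\tag{4}$$

*The law $Q_*\otimes\gamma_{n-1}$ attains this asymptotic.*

Over the full KL ball, the same supremum decays only as $\rho/K$.

The proof encodes the KL constraint and the tail event as two linear conditions. Localization then reduces the problem to a Gaussian restricted to an interval. A convex change of variable removes the restriction and preserves log-concavity of the survival function. Finally, a comparison with $Q_*$ shows that a heavier tail would exceed the KL budget.

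The inverse inflation scale is

$$A(\epsilon)=\inf\{\gamma_n(E):Q(E)\ge\epsilon\text{ for some }Q\in\mathcal L_\rho\}.$$

**Corollary 2 (Rare-event scale).** *For sufficiently small $\epsilon$, uniformly in $n$,*

$$A(\epsilon)=\Theta_\rho\left(\frac{\epsilon}{L}\exp\left\{-\frac{\log^2(w/\epsilon)}{2a^2}\right\}\right).\tag{5}$$

The coefficient $1/(2a_\rho^2)$ is asymptotic to $\rho$ as $\rho\to\infty$, and to $1/(4\log(1/\rho))$ as $\rho\downarrow0$.

## 4 Quasi-Polynomial Realizable Complexity

**Theorem 3 (Realizable complexity).** *Fix $\rho>0$. For all $n,d\ge1$, all $\delta\le1/4$, and all $\epsilon\le\epsilon_\rho$,*

$$c_\rho\frac{D}{A(8\epsilon)}\le M^{\rm real}\le C\frac{D}{A(\epsilon)}.$$

*Consequently,*

$$M^{\rm real}=D\exp\left\{\frac{L^2}{2a^2}+O_\rho(L)\right\}.\tag{6}$$

The upper bound needs no new algorithm. Any learner that brings its Gaussian error below $A(\epsilon)$ is simultaneously accurate under every shift in $\mathcal L_\rho$. The dependence on $\epsilon$ in the lower bound is already forced by one halfspace and one constant classifier.

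## 5 Agnostic Complexity and the Ambient Dimension

In the agnostic problem the learner must compare robust risks. These are no longer determined by nominal errors.

**Theorem 4 (Agnostic complexity).** *There are universal $c,\delta_0>0$ with the following property. Fix $\rho>0$, and let $\delta\le\delta_0$ and $\epsilon\le\epsilon_\rho$. For all $n,d\ge1$,*

$$M^{\rm agn}\le\left[D+(C_\rho/\epsilon)^{4n}\right]\exp\left\{\frac{L^2}{2a^2}+O_\rho(L)\right\}.\tag{7}$$

*For $n\ge6$, there is a class of two classifiers for which every learner needs at least*

$$(c/\epsilon)^{(n-1)/4}\tag{8}$$

*samples. Hence, for fixed $\rho,d,\delta$, uniformly in $n$,*

$$\log M^{\rm agn}=\Theta(L^2+nL).\tag{9}$$

When $n=o(L)$, the agnostic and realizable exponents have the same leading constant. When $n/L\to\infty$, they have different orders.

For the upper bound, we show that the square root of each admissible likelihood ratio is close to a polynomial of degree $O_\rho(n/\epsilon^4)$. Theorem 1 determines where to truncate the resulting importance weights.

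For the lower bound, we hide independent label biases in the cells of a Poisson–Voronoi tessellation. Half the squared distance to the nearest center is, up to normalization, the log-likelihood ratio of a log-concave law. Small offsets at the centers let this law favor the cells where a classifier errs. Squared nearest-neighbor distances have relative fluctuations of order $1/n$. Cells of radius $\sqrt{n\epsilon}$ therefore give a shift that changes the risk by order $\epsilon$, at KL cost $O(\epsilon^2)$. The learner cannot detect the biases until two examples share a cell.

## 6 The Curvature Boundary

Quasi-polynomial inflation extends to well-conditioned nominal laws. An upper bound on the nominal curvature is essential.

**Proposition 5 (Other nominal laws).** *Let $P$ have density $e^{-U}$ on $\mathbb R^n$, with $I\preceq\nabla^2U\preceq\kappa I$. If $Q$ is log-concave, $D_{\rm KL}(Q\|P)\le\rho$, and $Q(E)\ge\epsilon$, then*

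$$P(E)\ge\exp\{-C\kappa(1+\rho)\log^2(e/\epsilon)\}\tag{10}$$

*for a universal $C$. In contrast, for every $\rho>0$ and $\epsilon\le1/4$, there are a $1$-strongly log-concave $P$ on $\mathbb R$ and a half-line $E$ such that $D_{\rm KL}(\gamma_1\|P)\le\rho$, $\gamma_1(E)=\epsilon$, and $P(E)\le2\epsilon e^{-\rho/(4\epsilon)}$.*

Thus log-concavity of both laws does not by itself remove the exponential scale.

## 7 Discussion and Limitations

The full KL ball reduces both learning problems to a single scalar map. Log-concavity weakens the inflation of rare events, but it makes robust risk depend on where the errors lie. The first effect gives Theorem 3, and the second gives Theorem 4.

The dimension dependence requires misspecification. Suppose the Bayes classifier $h^*$ belongs to $\mathcal H$, and let $\Delta=|r|\mathbf 1\{g\ne h^*\}$. For every $K$,

$$R_\rho(g)-R_\rho(h^*)\le\sup_{Q\in\mathcal L_\rho}\mathbb E_Q\Delta\le e^K\mathbb E_{\gamma_n}\Delta+\sup_{Q\in\mathcal L_\rho}Q(F_Q\ge K).$$

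By Theorem 1, ordinary ERM then has a dimension-free quasi-polynomial rate under arbitrary label noise.

Some gaps remain. Equation (6) leaves a polynomial factor in $1/\epsilon$ undetermined, and the coefficients of $n$ in (7) and (8) differ. The class used for (8) is built for the purpose, and we do not determine the agnostic rate of specific classes such as halfspaces. We make no claim of computational efficiency.

## A The Extremal Shift

The left side of (2) has derivative $\varphi(a-1/a)/a^4$ and increases from zero to one. Hence $a_\rho$ is well defined. Integrating this derivative near zero and near infinity gives the asymptotics stated after Corollary 2.

Equation (2) says that $q_*$ integrates to one. The slope of $-\log q_*$ jumps upward at $s$, from $s$ to $a$, so $Q_*$ is log-concave. Direct substitution gives

$$\log\frac{q_*}{\varphi}=\rho+\psi,\qquad \psi(x)=\frac{(x-a)^2-a^{-2}}2\,\mathbf 1\{x\ge s\}.\tag{11}$$

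The survival function of $Q_*$ is $S_*(x)=we^{-a(x-a)}$ for $x\ge s$. For a law $\mu$ with survival function $S$ and finite second moment,

$$\mathbb E_\mu\psi=\int_s^\infty(x-a)S(x)\,dx.$$

This vanishes for $\mu=Q_*$ because $a=s+1/a$. Thus $D_{\rm KL}(Q_*\|\gamma_1)=\rho$.

**Lemma 6 (Tail comparison).** *Let $y$ be sufficiently large in terms of $\rho$. Suppose $\mu$ has a log-concave survival function $S$ and $D_{\rm KL}(\mu\|\gamma_1)\le\rho+4/y^2$. Then:*

*(i) If $S(y)\ge y^{-2}S_*(y)$, then $D_{\rm KL}(\mu\|Q_*)\le C(\log y)/y$.*

*(ii) In all cases, $S(y)\le(1+C/y)S_*(y)$.*

*Proof.* We may assume the hypothesis of (i), since otherwise (ii) is immediate. The function $H=\log(S_*/S)$ is convex on $[s,y]$. Put

$$\theta=H(a)\ge\log w,\qquad \sigma=\frac{H(y)-\theta}{y-a}.$$

For $\lambda\ge\sigma$, convexity gives $H(x)\le\theta+\lambda(x-a)$ on $[a,y]$, and the reverse inequality on $[s,a]$. On both intervals,

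$$(x-a)S(x)\ge e^{-\theta}(x-a)S_*(x)e^{-\lambda(x-a)}.$$

Define $G(\lambda)=\int_s^\infty(x-a)S_*(x)e^{-\lambda(x-a)}dx$. Then $G(0)=0$, and $-C\le G'\le-c$ on $[-a/2,a/2]$. In this range of $\lambda$, the part of the integral beyond $y$ is at most $y^{-3}$.

Finite divergence from $\gamma_1$ implies a finite second moment. So (11) gives $D_{\rm KL}(\mu\|\gamma_1)=D_{\rm KL}(\mu\|Q_*)+\rho+\mathbb E_\mu\psi$, and hence

$$D_{\rm KL}(\mu\|Q_*)+e^{-\theta}\{G(\lambda)-y^{-3}\}\le4/y^2\qquad(\lambda\ge\sigma,\ |\lambda|\le a/2).\tag{12}$$

We have $\sigma_+\le C(\log y)/y$. Taking $\lambda=\sigma_+$ and using $e^{-\theta}\le1/w$ yields

$$D_{\rm KL}(\mu\|Q_*)\le C(\sigma_++y^{-2}).\tag{13}$$

This proves (i).

For (ii), we may assume $H(y)\le0$. Put $u=|e^{-\theta}-1|$, so that $\sigma_+\le u/(y-a)$ and $|S(a)-S_*(a)|=wu$. Pinsker's inequality and (13) give $2w^2u^2\le C(u/y+y^{-2})$. Therefore $|\theta|\le C/y$.

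Suppose $\sigma\le-C_1/y^2$. Then $\lambda=-C_1/y^2$ is allowed in (12) and has $G(\lambda)\ge cC_1/y^2$. This is a contradiction for a large constant $C_1$. Thus $H(y)=\theta+\sigma(y-a)\ge-C/y$. □

## B Reduction to a Segment

We use the localization method of Lovász and Simonovits (1993) in the following form, due to Fradelizi and Guédon (2004). Let $f,g$ be upper semicontinuous real functions on a compact convex set. Among log-concave probability measures $\nu$ on that set with $\int f\,d\nu\ge0$, if there are any, the maximum of $\int g\,d\nu$ is attained at a point mass or at a measure with log-affine density on a segment.

**Lemma 7 (Localization).** *Let $P,Q$ be as in the first part of Proposition 5, and let $F=\log(dQ/dP)$. Suppose $\rho'>\rho$, $K>\rho'+1$, and $Q(F\ge K)>\tau\ge0$. Then there are laws $P_1,Q_1$ with positive continuous densities on a compact interval such that, with $F_1=\log(dQ_1/dP_1)$,*

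$$D_{\rm KL}(Q_1\|P_1)\le\rho',\qquad Q_1(F_1\ge K-\rho'-1)>\tau.$$

*The law $Q_1$ is log-concave, $P_1$ is $1$-strongly log-concave, and $F_1(t)-\kappa t^2/2$ is concave. If $P=\gamma_n$, then $P_1$ can be taken to be $\gamma_1$ conditioned on an interval.*

*Proof.* Let $p,q$ be the densities. On the interior of the support of $Q$, put

$$f=q\,\{\rho'-(F-1+e^{-F})\},\qquad g=q\,(\mathbf 1\{F\ge K\}-\tau).$$

There $f$ is continuous and $g$ is upper semicontinuous. Their Lebesgue integrals are positive, since $\int f\ge\rho'-\rho$. Both integrals remain positive on a large enough compact convex subset. The uniform law on that subset is log-concave, so localization gives a point mass or log-affine segment measure $\nu$ with $\int f\,d\nu\ge0$ and $\int g\,d\nu>0$. A point mass would force $K\le F\le\rho'+1$, so $\nu$ lives on a segment.

Parametrize the segment by arc length, and take $Q_1\propto q\nu$ and $P_1\propto p\nu$. Then $F_1=F-b$ for a constant $b$. The condition on $f$ reads

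$$D_{\rm KL}(Q_1\|P_1)+(b-1+e^{-b})\le\rho'.$$

Both terms are nonnegative, so the divergence is at most $\rho'$ and $b\le\rho'+1$. The curvature properties survive restriction to a line and multiplication by a log-affine weight. In the Gaussian case, that weight only moves the mean, which a translation restores. □

**Lemma 8 (Growth along a segment).** *Let $P_1,Q_1,F_1$ be as in Lemma 7, and put $\Lambda(y)=-\log Q_1([y,\infty))$. There is a point $x_1$ below the median of $Q_1$, with $Q_1((-\infty,x_1])\ge1/8$, such that every $y$ in the interval at or above the median satisfies*

$$F_1(y)\le C(1+\rho')(1+\Lambda(y))+\frac\kappa2(y-x_1)^2,\tag{14}$$

$$y-x_1\le C\sqrt{1+\rho'}\,(1+\Lambda(y)).\tag{15}$$

*The constant $C$ is universal.*

*Proof.* The negative part of $F_1$ has $Q_1$-mean at most $1/e$, so $\mathbb E_{Q_1}|F_1|\le\rho'+1$. Choose $x_1$ between the $1/8$ and $1/4$ quantiles, and $x_2$ between the $3/8$ and $1/2$ quantiles, with $|F_1(x_i)|\le b:=8(\rho'+1)$.

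Put $u=(y-x_2)/(x_2-x_1)$. The function $\Lambda$ is convex, and $\Lambda(x_2)-\Lambda(x_1)\ge\log(6/5)>1/6$. Hence $u\le6\Lambda(y)$. Concavity of $F_1(t)-\kappa(t-x_1)(t-x_2)/2$ gives

$$F_1(y)\le b+2bu+\frac\kappa2(y-x_1)(y-x_2),$$

which proves (14).

By (1), both $P_1((-\infty,x_1])$ and $P_1([x_2,\infty))$ are at least $e^{-8(\rho'+1)}$. A $1$-strongly log-concave law gives mass at most $e^{-t^2/2}$ to each tail at distance $t$ from its mean. Thus $x_2-x_1\le8\sqrt{1+\rho'}$. Since $y-x_1=(1+u)(x_2-x_1)$, this proves (15). □

*Proof of Proposition 5.* Under $Q_1$, the variable $\Lambda$ is standard exponential. Apply Lemma 8 on both sides of the median, with $\rho'=\rho+1$. Lemma 7 then gives

$$Q\big(F\ge C\kappa(1+\rho)(1+t)^2\big)\le2e^{-t}\qquad(t\ge0).$$

Take $t=\log(4/\epsilon)$ and use

$$P(E)\ge e^{-K}\{Q(E)-Q(F\ge K)\}.\tag{16}$$

This proves (10).

For the example, choose $x_0$ and $\Delta>0$ with $\bar\Phi(x_0)=2\epsilon$ and $\bar\Phi(x_0+\Delta)=\epsilon$. Let $P$ have density proportional to $\varphi(x)e^{-\lambda(x-x_0)_+}$, where $\lambda=\rho/(4\epsilon\Delta)$. The normalizing constant lies in $[1/2,1]$. Log-concavity gives $\bar\Phi(x_0+j\Delta)\le2^{1-j}\epsilon$ for integers $j\ge0$, so

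$$D_{\rm KL}(\gamma_1\|P)\le\lambda\int_{x_0}^\infty\bar\Phi(x)\,dx\le4\lambda\epsilon\Delta=\rho.$$

The half-line $E=[x_0+\Delta,\infty)$ has $P(E)\le2\epsilon e^{-\lambda\Delta}$. □

## C The Sharp Tail

*Proof of Theorem 1.* For $K>\rho$, equation (11) gives

$$Q_*(\rho+\psi\ge K)=w\exp\left\{-a\sqrt{2(K-\rho)+a^{-2}}\right\}.$$

This proves the lower bound.

For the upper bound, apply Lemma 7 with $\kappa=1$ and $\rho'=\rho+1/K$. Put $k=\sqrt{2(K-\rho-2)}=\sqrt{2K}+O(K^{-1/2})$. It suffices to prove

$$Q_1(F_1\ge k^2/2)\le(1+C/k)we^{-ak}\tag{17}$$

for large $k$. Here $P_1$ is $\gamma_1$ conditioned on an interval $I=[b_1,b_2]$, and $D_{\rm KL}(Q_1\|P_1)\le\rho+2/k^2$.

Split the event in (17) at the median of $Q_1$. Call a side *long* if its part has mass at least $e^{-ak}/k$. Sides that are not long fit within the error term.

*Step 1: a long side reaches far into the Gaussian tail.* Suppose the right side is long. Let $y$ be the first point at or above the median with $F_1(y)\ge k^2/2$. Then $\Lambda(y)\le ak+\log k$, and (14) gives

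$$y-x_1\ge k-C.\tag{18}$$

In particular, $[x_1,x_1+1]\subset I$. By (1), $P_1((-\infty,x_1])\ge c$. Therefore $\Phi(x_1)\ge c\,\gamma_1([x_1,x_1+1])$, which forces $x_1\ge-C$. It follows that $b_2\ge y\ge k-C$. By (18) and log-concavity of $\bar\Phi$,

$$\frac{\bar\Phi(b_2)}{\bar\Phi(b_1)}\le\frac{\bar\Phi(y)}{\bar\Phi(x_1)}\le\frac{\bar\Phi(k-2C)}{\bar\Phi(-C)}\le e^{-k}.\tag{19}$$

*Step 2: at most one side is long.* If both are long, then $I\supset[-k+C,k-C]$, so $D_{\rm KL}(Q_1\|\gamma_1)\le\rho+3/k^2$. Lemma 6(i) applies at the point $k-C$ to both $Q_1$ and its reflection. Thus $Q_1$ is within $o(1)$ in total variation of both $Q_*$ and the reflection of $Q_*$. These two laws are distinct, so this is impossible for large $k$. From now on, assume that the right side is the long one.

*Step 3: remove the conditioning.* Let $P'$ be $\gamma_1$ conditioned on $[b_1,\infty)$. By (19), $D_{\rm KL}(Q_1\|P')\le\rho+3/k^2$. Also $\log(dQ_1/dP')\ge F_1$ on $I$. The increasing map $T$ defined by

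$$\bar\Phi(T(x))=\bar\Phi(b_1)\bar\Phi(x)$$

sends $\gamma_1$ to $P'$, and $T(x)\ge x$. Let $h=\varphi/\bar\Phi$ be the Gaussian hazard rate. It is increasing and satisfies $h'=h(h-x)$. Hence

$$T'(x)=\frac{h(x)}{h(T(x))}\le1,\qquad(\log T')'(x)=h(x)\left\{\frac{T(x)}{h(T(x))}-\frac x{h(x)}\right\}.$$

The function $x/h(x)$ is increasing. This is immediate for $x\le0$, and for $x>0$ the function equals $\int_0^\infty e^{-u-u^2/(2x^2)}du$. So $T$ is convex.

Let $Q_2$ be the image of $Q_1$ under $T^{-1}$. Its survival function $S_2=e^{-\Lambda\circ T}$ is log-concave, since $\Lambda$ is convex and nondecreasing. Moreover, $D_{\rm KL}(Q_2\|\gamma_1)\le\rho+3/k^2$. Thus Lemma 6(ii) applies to $Q_2$ at every point within a constant of $k$.

Put $z=T^{-1}(y)$. The right side has mass at most $S_2(z)$. Inequality (1) gives $T^{-1}(x_1)\ge-C$, so (18) and $T'\le1$ give $z\ge k-C$. If $z\ge k+a$, Lemma 6(ii) at $k+a$ proves (17). Assume therefore that $z\le k+a$.

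*Step 4: locate $z$.* Let $q_1$ and $q_2=(q_1\circ T)T'$ be the densities. We claim that $q_1$ is nonincreasing on $[T(z-1),y]$. Otherwise, unimodality of $q_1$ and convexity of $T$ make $q_2$ nondecreasing on $(-\infty,z-1]$. By (1), $Q_2([-C,C])\ge1/2$. Then $q_2\ge1/(4C)$ throughout $[C,z-1]$, which is impossible for large $k$.

The claim gives

$$S_2(z-1)\ge q_1(y)T'(z-1)\ge q_2(z)\frac{h(z-1)}{h(z)}\ge\frac{q_2(z)}2.$$

By Lemma 6(ii), $q_2(z)\le Ce^{-az}$. Consequently,

$$\frac{k^2}2\le\log\frac{q_2(z)}{\varphi(z)}\le\frac{(z-a)^2}2+C,$$

so $z\ge a+k-C/k$. Lemma 6(ii) at $z$ now gives $S_2(z)\le(1+C/k)we^{-ak}$. This proves (17). □

*Proof of Corollary 2.* Put $k_0=a^{-1}\log(w/\epsilon)$. The halfspace $\{x:x_1\ge a+k_0\}$ has mass $\epsilon$ under $Q_*\otimes\gamma_{n-1}$. Its Gaussian mass is $\bar\Phi(a+k_0)=\Theta_\rho(\epsilon L^{-1}e^{-k_0^2/2})$.

Conversely, take $K=(k_0+C_1/L)^2/2=k_0^2/2+O_\rho(1)$. For a large constant $C_1$, Theorem 1 gives $Q(F_Q\ge K)\le\epsilon(1-1/L)$ for all $Q\in\mathcal L_\rho$. Then (16) gives $A(\epsilon)\ge e^{-K}\epsilon/L$. □

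## D The Realizable Bounds

*Proof of Theorem 3.* Ordinary realizable learning to error $\alpha$ takes $O(D/\alpha)$ examples (Hanneke, 2016). Choosing $\alpha=A(\epsilon)/2$ gives the upper bound.

The lower bound adapts the argument of Ehrenfeucht et al. (1989). Let $Q=Q_*\otimes\gamma_{n-1}$, and let $E$ be the halfspace above with $Q(E)=8\epsilon$. Then $p:=\gamma_n(E)\le CA(8\epsilon)$. By Lyapunov's convexity theorem, $E$ splits into $d$ cells, each with Gaussian mass $p/d$ and $Q$-mass $8\epsilon/d$. Let $\mathcal H$ consist of the classifiers that equal $-1$ outside $E$ and are constant on each cell. Its VC dimension is $d$.

Choose the target uniformly from $\mathcal H$. With $m\le d/(4p)$ examples, each cell is missed with probability at least $3/4$. The expected $Q$-mass of errors inside $E$ is then at least $3\epsilon$. This mass never exceeds $8\epsilon$, so it exceeds $\epsilon$ with probability at least $2/7>\delta$.

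Next consider the two targets that are constant on $E$. Every classifier has $Q$-error at least $4\epsilon$ against one of them, and samples that miss $E$ cannot distinguish them. Success therefore requires $(1-p)^m/2\le\delta$. The two bounds give $m\ge cD/p$. Corollary 2 yields (6). □

## E The Agnostic Upper Bound

**Lemma 9 (Translations).** *Let $Q\in\mathcal L_\rho$, and let $Q^z$ be its translate by $z$. Then $\operatorname{TV}(Q,Q^z)\le|z|/\ell_\rho$, where $\ell_\rho=e^{-2\rho}/4$.*

*Proof.* Fix a unit vector $v$ and condition on the component orthogonal to $v$. The conditional laws are log-concave. By the chain rule, their average divergence from $\gamma_1$ is at most $\rho$.

On a line, a log-concave law and its translate by $t$ have a monotone likelihood ratio. Their total variation distance is therefore the mass of some interval of length $t$. Such an interval has Gaussian mass at most $t$, so (1) gives

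$$\operatorname{TV}(Q,Q^{tv})\le\frac{\rho+\log2}{\log(1/t)}\qquad(0<t<1).$$

At $t=\ell_\rho$, the right side is $1/2$.

By Prékopa's theorem, $O(t)=\int\min\{q(x),q(x+tv)\}dx$ is log-concave in $t$. Since $O(0)=1$ and $O(\ell_\rho)\ge1/2$, we have $O(t)\ge2^{-t/\ell_\rho}\ge1-t/\ell_\rho$ for $t\le\ell_\rho$. For larger $t$ the claim is trivial. □

The next proof passes from noise stability to Hermite approximation, as in Klivans et al. (2008).

**Lemma 10 (Polynomial approximation).** *Let $Q\in\mathcal L_\rho$ and $u=\sqrt{dQ/d\gamma_n}$. For an integer $J\ge2n$, let $u_J$ be the orthogonal projection of $u$ in $L^2(\gamma_n)$ onto polynomials of degree at most $J$. Then $\|u-u_J\|_2^2\le C\sqrt{n/J}$.*

*Proof.* Put $\tau=1/J$. Let $V\sim N(0,(1-\tau)I)$ and $Z\sim N(0,\tau I)$ be independent. Then $V+Z$ and $V-Z$ are standard Gaussians with correlation $1-2\tau$. Since $\|u\|_2=1$ and $(1-2\tau)^J\le1/2$, the Hermite expansion gives

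$$\tfrac12\|u-u_J\|_2^2\le1-\mathbb E[u(V+Z)u(V-Z)].$$

Let $\varphi_n$ be the density of $\gamma_n$. We have $\sqrt{\varphi_n(v+z)\varphi_n(v-z)}\le\varphi_n(v)$, and the density of $V$ is at least $(1-\tau|v|^2)\varphi_n(v)$. Thus

$$\mathbb E[u(V+Z)u(V-Z)]\ge\mathbb E\int\sqrt{q(v+Z)q(v-Z)}\,(1-\tau|v|^2)\,dv.$$

The square root is at least $\min\{q(v+Z),q(v-Z)\}$. By log-concavity, it is at most $q(v)$. The right side is therefore at least

$$1-\mathbb E\operatorname{TV}(Q,Q^{2Z})-\tau\mathbb E_Q|X|^2.$$

Lemma 9 bounds the middle term by $C\sqrt{n\tau}$. The Donsker–Varadhan inequality, applied to $|x|^2/4$, gives $\mathbb E_Q|X|^2\le4\rho+2n\log2$. □

*Proof of (7).* By Theorem 1, there is a $B$ with

$$\log B=\frac{L^2}{2a^2}+O_\rho(L),\qquad\sup_{Q\in\mathcal L_\rho}Q(F_Q\ge\log B)\le\frac\epsilon{16}.$$

Choose $J=\lceil Cn/\epsilon^4\rceil$ so that $\|u-u_J\|_2\le\epsilon/32$ in Lemma 10. For each $Q$, put $v_Q=\min\{u_J^2,B\}$. Then $\mathbb E_{\gamma_n}v_Q\le1$, and

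$$\|v_Q-u^2\|_1\le2\|u-u_J\|_2+\mathbb E_{\gamma_n}(u^2-B)_+\le\epsilon/8.\tag{20}$$

The polynomials of degree at most $J$ form a space of dimension $N=\binom{n+J}n\le(C/\epsilon)^{4n}$. Consider the $[0,1]$-valued functions

$$f(x,y)=B^{-1}v_Q(x)\mathbf 1\{h(x)\ne y\},\qquad Q\in\mathcal L_\rho,\ h\in\mathcal H.$$

For $t\in[0,1)$, the condition $f(x,y)>t$ says that $h(x)\ne y$ and $|u_J(x)|>\sqrt{Bt}$. This is a fixed Boolean combination of an error set and two linear threshold conditions in $N+1$ features. The family therefore has pseudo-dimension $O(d+N)$.

We use the theorem of Li et al. (2001). For a $[0,1]$-valued family of pseudo-dimension $p$ and $\alpha,\nu\in(0,1/2)$, a sample of size $C(\alpha^2\nu)^{-1}[p\log(1/\nu)+\log(1/\delta)]$ ensures, with probability at least $1-\delta$, that every member satisfies

$$|\widehat{\mathbb E}f-\mathbb Ef|\le\alpha(\widehat{\mathbb E}f+\mathbb Ef+\nu).$$

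Take $\nu=1/B$ and $\alpha=\epsilon/48$. Since $\mathbb Ef\le1/B$, we get $B|\widehat{\mathbb E}f-\mathbb Ef|\le\epsilon/8$. Together with (20), this shows that

$$\widehat R(h)=\sup_{Q\in\mathcal L_\rho}\frac1m\sum_{i=1}^mv_Q(X_i)\mathbf 1\{h(X_i)\ne Y_i\}$$

is within $\epsilon/4$ of $R_\rho(h)$ for all $h\in\mathcal H$. Return an $\epsilon/2$-approximate minimizer of $\widehat R$. The sample size is $O(B\epsilon^{-2}[(d+N)\log B+\log(1/\delta)])$, which proves (7). □

## F The Agnostic Lower Bound

Local perturbations of a convex function are a standard source of lower bounds in log-concave density estimation (Kim and Samworth, 2016). Here they must stay close to a Gaussian, with constants free of $n$. We use a random power diagram (Aurenhammer, 1987). Normalization absorbs a common offset of order $n\epsilon$, much as rescaling saves a factor $n$ in the polytope approximation of Ludwig et al. (2006).

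*Proof of (8).* Write $x=(x_0,z)$ with $z\in\mathbb R^k$, where $k=n-1\ge5$. Put

$$b_0=e^{-e^2},\qquad\mu=48\epsilon,\qquad\eta=8\mu/b_0.$$

Unnamed constants and $o(\cdot)$ terms in this proof are universal.

*The class.* Let $\mathcal H=\{1,h_{\rm osc}\}$, where $h_{\rm osc}(x)=(-1)^{\lfloor x_0/(\epsilon\ell_\rho)\rfloor}$. Suppose $r$ depends only on $z$. Translating $x_0$ by $\epsilon\ell_\rho$ then changes the sign of $h_{\rm osc}r$. Lemma 9 gives $|\mathbb E_Q[h_{\rm osc}r]|\le\epsilon$ for every $Q\in\mathcal L_\rho$, so

$$R_\rho(h_{\rm osc})\le\tfrac12+\epsilon.\tag{21}$$

*The two label laws.* Under the null law, $r\equiv\mu$. The constant classifier has robust risk $(1-\mu)/2$. Since $\gamma_n\in\mathcal L_\rho$, a successful output must satisfy

$$\int g\,d\gamma_n\ge1/2.\tag{22}$$

For the alternative, let $\Pi=\{c_j\}$ be a homogeneous Poisson process in $\mathbb R^k$. Choose its intensity $\lambda$ so that a ball of radius $\sqrt{k\eta}$ contains one point on average. Attach independent uniform signs $\xi_j$ to its points. Let $j(z)$ index the point nearest to $z$, and set

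$$r_\xi(x)=\mu-\xi_{j(z)}/2.$$

*Collisions are rare.* Let $\omega_k\le(2\pi e/k)^{k/2}$ be the volume of the unit ball. The Mecke formula gives

$$\Pr\{j(z)=j(z')\}\le\lambda\int\exp\left\{-\lambda\omega_k\max(|z-c|,|z'-c|)^k\right\}dc.$$

The integral of the right side over $z'$ equals $\lambda^{-1}\int_0^\infty\!\int_0^\infty e^{-\max(t,t')}dt\,dt'=2/\lambda$. The Gaussian density is at most $(2\pi)^{-k/2}$, and $1/\lambda=\omega_k(k\eta)^{k/2}$. Hence two independent Gaussian points share a cell with probability at most

$$p_{\rm col}:=2(e\eta)^{k/2}.\tag{23}$$

*The shift.* Define $G$ and $W$ by

$$\eta G(z)=\min_j\left\{\tfrac12|z-c_j|^2+\eta\xi_j\right\}-\frac{k\eta}2,\qquad W=e^{\eta G}.$$

The function $|z|^2/2-\eta G(z)$ is a supremum of affine functions. Thus $W\gamma_n$ has a log-concave density.

Fix $z$ and order the centers by their distance from it. Then $G(z)=\min_j\{u(\Gamma_j)+\xi_j\}$, where the $\Gamma_j$ are the arrival times of a unit-rate Poisson process and

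$$u(t)=\tfrac k2(t^{2/k}-1),\qquad\log t\le u(t)\le t-1.$$

Therefore $\log\Gamma_1-1\le G\le\Gamma_1$, and $\mathbb Ee^{|G|/2}\le C$. For $\eta\le1/8$, this gives

$$\mathbb E(W-1)^2\le C\eta^2,\qquad\mathbb E|W-1-\eta G|\le C\eta^2.\tag{24}$$

The variable $G$ is nondecreasing in the nearest sign $\xi_1$. The event $\{\Gamma_1\le1,\ \Gamma_2\ge e^2\}$ has probability $b_0$, and on it $G=u(\Gamma_1)+\xi_1$. Hence $\mathbb E[G\xi_1]\ge b_0$. By (24), for small $\eta$ and every $x$,

$$\mathbb E[W(z)r_\xi(x)]\le\mu-b_0\eta/2+C\eta^2\le-2\mu.\tag{25}$$

By stationarity, this expectation does not depend on $x$.

*The shift harms each fixed classifier satisfying (22).* Fix such a $g$ and let $Z_g=\int gWr_\xi\,d\gamma_n$. Then (25) gives $\mathbb EZ_g\le-\mu$. Write

$$Z_g=\int gr_\xi\,d\gamma_n+\int g(W-1)r_\xi\,d\gamma_n.$$

By independence of the signs and (23), the first term has second moment at most $\mu^2+p_{\rm col}/4$. By (24), the second has second moment at most $C\eta^2$. Thus $\mathbb EZ_g^2\le C\mu^2$. The Cauchy–Schwarz inequality now gives a universal $c_0\in(0,1)$ with

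$$\Pr\{Z_g\le-\mu/2\}\ge c_0.\tag{26}$$

*Coupling the samples.* Let $m\le c_1p_{\rm col}^{-1/2}$, with $c_1^2=c_0/8$. The probability that two of $m$ examples share a cell is at most $c_0/16$.

Draw $\Pi$, the signs $\xi$, and a null sample independently. If there is no collision, form new signs $\xi'$ as follows. Keep $\xi$ on the unsampled cells. On each sampled cell, draw the sign from its conditional law under the alternative, given the observed label. If there is a collision, draw $\xi'$ and the labels afresh under the alternative.

Under the alternative, labels in distinct cells are independent with mean $\mu$ once the signs are averaged out. So this construction gives exactly the alternative experiment with regression function $r_{\xi'}$. Outside the collision event, its sample equals the null sample.

*Conclusion.* Suppose a learner succeeds with probability at least $1-\delta\ge1/2$ under every label law. Let $g$ be its output on the null sample. It is independent of $(\Pi,\xi)$ and satisfies (22) with probability at least $1/2$. By (26), $Z_g\le-\mu/2$ with probability at least $c_0/2$, where $W$ and $Z_g$ use the original signs $\xi$.

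Let $U$ be the union of the sampled cells, viewed as a subset of $\mathbb R^n$. Then $\mathbb E\gamma_n(U)\le mp_{\rm col}\le C\eta^{5/4}$. By (24) and Markov's inequality, each of the bounds

$$\|W-1\|_{L^2(\gamma_n)}\le C_1\eta,\qquad\gamma_n(U)\le\eta^{9/8}$$

fails with probability at most $c_0/16$, for large $C_1$ and small $\eta$. So with probability at least $c_0/4$, both bounds hold, there is no collision, and $Z_g\le-\mu/2$.

On this event, $\int W\,d\gamma_n\in[1/2,2]$. The log-concave law $Q\propto W\gamma_n$ satisfies

$$D_{\rm KL}(Q\|\gamma_n)\le\chi^2(Q\|\gamma_n)\le4C_1^2\eta^2\le\rho$$

when $\epsilon\le\epsilon_\rho$. The functions $r_\xi$ and $r_{\xi'}$ differ only on $U$, and by at most one. Replacing $r_\xi$ by $r_{\xi'}$ in $Z_g$ thus changes it by at most

$$\int_UW\,d\gamma_n\le\gamma_n(U)+C_1\eta\sqrt{\gamma_n(U)}=o(\eta).$$

Hence $\int gWr_{\xi'}\,d\gamma_n\le-\mu/4$. Under the labels $r_{\xi'}$,

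$$R_\rho(g)\ge\operatorname{err}_Q(g)\ge\tfrac12+\frac\mu{16}=\tfrac12+3\epsilon.$$

By (21), the learner fails. Averaging, some fixed $(\Pi,\xi')$ makes it fail with probability at least $c_0/4$. This is a contradiction for $\delta\le\delta_0:=c_0/8$. Therefore $m>c_1p_{\rm col}^{-1/2}\ge(c/\epsilon)^{(n-1)/4}$. □

Finally, (9) follows from (7), (8), and the inequality $M^{\rm agn}\ge M^{\rm real}$, which also covers $n\le5$.
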